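# Minimax Rates for Physics-Informed Regression with Variable Coefficients: Chaos, Stable Orbits and Commutators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $u^*\in H^s$ on a closed $d$-dimensional manifold is learned from $n$ noisy values and $m$ noisy values of $Du^*$. Known error bounds saturate once $m$ exceeds a power of $n$. We study when the minimax risk itself saturates, and at which $m$, for operators with variable coefficients. The answer depends on dynamics. If $D$ differentiates along a conservative chaotic flow with $b$ conserved quantities, the squared error has exact order $n^{-2s/(2s+b)}+m^{-2s/(2s+d-1)}$ for $m\ge n$. In contrast, one nonresonant elliptic periodic orbit rules out the parametric rate for every polynomial $m$, even when the exact constraint gives that rate. For generic geodesic flows on surfaces, the parametric rate is attainable at polynomial cost if and only if the flow is Anosov. Finally, we determine the minimax rate for all $n,m$ and every maximally hypoelliptic operator that annihilates constants. One kernel estimator attains all the upper bounds.

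## 1 Introduction

Differential data often involve variable coefficients. A sensor carried by a fluid or a mechanical system records the rate of change $Xu^*$ along a vector field $X$. Diffusive and kinetic models involve operators $X_0+\sum_iX_i^2$ built from fields that do not commute.

Brogat-Motte, Bona-Pellissier, Meanti and Rosasco [1] ask how the benefit of differential data depends on $n$, $m$ and $D$. Under a capacity assumption, their upper bound improves with $m$ up to a threshold, and then equals their bound for a known constraint. For the parametric rate, the threshold is at least $n^2$. They leave optimality open.

Their examples have constant coefficients and rest on Fourier analysis or a Poincaré inequality. Neither tool is available for a general vector field. Moreover, all nonvanishing vector fields are locally equivalent, so no local invariant can tell their rates apart.

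We obtain three results.

- **Chaos gives the best possible rate.** We determine the minimax rate, with no logarithmic gap, for a class containing all volume-preserving Anosov flows and all exponentially mixing conservative flows. One directional derivative then gives squared error $1/n$ exactly when $m\gtrsim n^{1+(d-1)/(2s)}$. No nonvanishing field does better, and every constant field on the torus does polynomially worse.
- **Saturation at the oracle rate can fail generically.** One nonresonant elliptic orbit forces a nonparametric rate for all polynomial $m$. For generic members of an open set of Hamiltonian systems this happens although the oracle rate is $1/n$.
- **Commutators give a general formula.** For maximally hypoelliptic operators, which include elliptic, parabolic, subelliptic and kinetic ones, the minimax rate is given by an explicit phase-space integral.

### 1.1 Related work

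**Settings.** Hall and Yatchew [2] showed that data on partial derivatives can give parametric rates. Doumèche et al. [3] bound the risk under a known linear constraint by an effective dimension. The two-sample model used here is that of [1], which analyzes the PIKS estimator of [4].

**Theory.** Doumèche [5] obtains minimax rates under an imperfect constraint, with elliptic and hyperbolic examples. Gogolashvili [6] does so when the kernel and the operator share an eigenbasis. Both works treat a constraint that is given rather than sampled. For Anosov flows, the equation $Xu=f$ has a deterministic theory going back to Livšic [7]; see also [8]. Sharp statistical rates require, in addition, a count of its approximate solutions.

**Methods.** Our reduction to counting follows the theory of linear estimation over ellipsoids [9, 10]. Coarse-grained propagators appear in work on dissipation times [11]. That fast mixing forces expansion is used in [12]. Approximate solutions near stable orbits are classical in spectral theory [13]. Our hypoelliptic count is a two-parameter version of that of Fefferman and Phong [14], and uses the scaling charts of [15, 16].

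## 2 Physics-informed regression on a manifold

### 2.1 Problem setup

Let $M$ be a closed connected manifold of dimension $d\ge2$, with a smooth positive probability measure $\rho$. Fix a Riemannian metric whose volume is $\rho$. We write $\|\cdot\|$ for the norm of $L^2(\rho)$, and $\mathcal H=H^s(M)$ with $\|u\|_{\mathcal H}=\|(1-\Delta)^{s/2}u\|$.

Let $D$ be a scalar or vector-valued linear differential operator of order $q\ge1$, with smooth real coefficients and $D1=0$. We assume $s>q+d/2$. The data are
$$y_i=u^*(x_i)+\varepsilon_i\quad(i\le n),\qquad d_l=Du^*(z_l)+\varepsilon_l'\quad(l\le m).$$
The inputs have law $\rho$, the noises are standard Gaussian, and all are independent. The minimax risk is
$$\mathcal R(n,m)=\inf_{\hat u}\ \sup_{\|u^*\|_{\mathcal H}\le1}\mathbb E\|\hat u-u^*\|^2 .$$
In the oracle risk $\mathcal R(n,\infty)$, the estimator is given the function $Du^*$.

The symbols $\lesssim$ and $\asymp$ hide constants that depend on the fixed problem. They never hide logarithms.

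### 2.2 A kernel estimator

Put $Q(u,v)=n\langle u,v\rangle+m\langle Du,Dv\rangle$ and fix $\lambda>0$. The form $Q$ is compact and positive definite on $\mathcal H$. The form $\lambda\|u\|_{\mathcal H}^2-\|u\|^2+Q(u,u)/n$ is equivalent to $\|u\|^2_{\mathcal H}$. The spectral theorem therefore gives a complete $Q$-orthonormal system $e_j\in\mathcal H$ and numbers $\kappa_j\to-\infty$ with
$$\|u\|^2-\lambda\|u\|_{\mathcal H}^2=\sum_j\kappa_j\,Q(u,e_j)^2. \tag{1}$$
Estimate $Q(u^*,e_j)$ by $\hat Q_j=\sum_iy_ie_j(x_i)+\sum_ld_l\cdot De_j(z_l)$, and set
$$\hat u=\operatorname*{argmin}_{u\in\mathcal H}\ \sum_{\kappa_j>0}\kappa_j\big(Q(u,e_j)-\hat Q_j\big)^2+\lambda\|u\|_{\mathcal H}^2. \tag{2}$$
This is kernel ridge regression on finitely many moments of the data.

## 3 Main results

### 3.1 Assumptions

Each theorem uses only the assumptions that it names.

**Assumption 1 (Conservative transport).** $D=X$ is a nowhere vanishing vector field whose flow $\varphi_t$ preserves $\rho$. There is a submersion $\pi$ from $M$ onto a closed manifold of dimension $b\le d-2$ with $\pi\circ\varphi_t=\pi$.

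The map $\pi$ records conserved quantities. A constant map, with $b=0$, is always allowed. Let $P$ be conditional expectation given $\pi$.

**Assumption 2 (Chaos).** For every $\delta\in(0,1)$ there is $C_\delta$ such that, for all $u\in C^1(M)$,
$$\|u-Pu\|\le C_\delta\,\|Xu\|^{1-\delta}\,\|\nabla u\|_\infty^{\delta}.$$

Proposition 4.1 verifies this for Anosov and for exponentially mixing flows. The Poincaré inequality, which is the case $\delta=0$, never holds under Assumption 1. The test functions in the proof of Lemma A.2 violate it.

**Assumption 3 (Stable orbit).** $D=X$ is a vector field and $d=2a+1$. Some periodic orbit has a symplectic return map whose linearization has eigenvalues $e^{\pm2\pi i\theta_1},\dots,e^{\pm2\pi i\theta_a}$, with $1,\theta_1,\dots,\theta_a$ rationally independent.

**Assumption 4 (Maximal hypoellipticity).** There are smooth vector fields $X_1,\dots,X_k$ whose iterated commutators span every tangent space. They carry positive integer weights $w_i$ dividing an integer $p$. Each component of $D$ is a combination, with smooth coefficients, of products of the $X_i$ of total weight at most $p$. For smooth $u$,
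$$\sum_i\|X_i^{p/w_i}u\|\lesssim\|Du\|+\|u\|.$$

Elliptic operators satisfy Assumption 4. Under the commutator condition, so do $(X_1,\dots,X_k)$ and $X_0+\sum_iX_i^2$, the latter with $p=w_0=2$ and all other weights equal to $1$ [17].

### 3.2 Finite-sample bounds

Let $\mathcal N(\mu,R)$ be the largest dimension of a subspace of $\mathcal H$ whose nonzero elements satisfy
$$\mu^{-2}\|Du\|^2+R^{-2s}\|u\|_{\mathcal H}^2<\|u\|^2 .$$
It counts the functions of frequency below $R$ that solve $Du=0$ up to $\mu$. It is nondecreasing in both arguments. Define
$$\mathcal V(R)=\int_0^{1/n}\mathcal N\big((\kappa m)^{-1/2},R\big)\,d\kappa .$$

**Proposition 3.1 (Reduction to counting).** For every $D$ and all $n,m,R\ge1$,
$$\min\{R^{-2s},\mathcal V(R)\}\ \lesssim\ \mathcal R(n,m)\ \lesssim\ R^{-2s}+\mathcal V(R).$$
The estimator (2) with $\lambda=R^{-2s}$ attains the upper bound.

For a flow, the integral involves all $\mu\ge\sqrt{n/m}$. The risk thus depends on the dynamics up to time $\sqrt{m/n}$.

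### 3.3 Learning rate acceleration from chaos

**Theorem 3.2 (Minimax rate for chaotic transport).** Under Assumptions 1 and 2, for all $m\ge n\ge1$,
$$\mathcal R(n,m)\ \asymp\ n^{-\frac{2s}{2s+b}}+m^{-\frac{2s}{2s+d-1}} .$$
The lower bound needs only Assumption 1.

*Sketch of proof.* Assumption 2 forces every orbit to stretch some transverse direction faster than any power of time. A function that is both smooth and almost invariant must be almost constant on the stretched images of small balls. This gives $\mathcal N(\mu,R)\lesssim R^b+\mu^4R^{d-1}$ for $\mu\le1$. Almost invariant functions exist at every time scale, but they are too few to affect the variance. See Appendices A.2 and A.3. ∎

The two terms balance at $m_{\rm crit}=n^{(2s+d-1)/(2s+b)}$.

- *Below the threshold* ($n\le m\le m_{\rm crit}$), the risk is that of regression from $m$ samples in dimension $d-1$. It does not depend on $n$.
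- *Above the threshold*, the risk is that of regression from $n$ samples in dimension $b$. This is the oracle rate, because $D$ does not see functions of $\pi$.

### 3.4 Failure of saturation

**Theorem 3.3 (A stable orbit blocks the parametric rate).** Under Assumption 3, for all $A,\epsilon>0$ there is $c>0$ such that
$$\mathcal R(n,m)\ge c\,n^{-\frac{2s}{2s+a}-\epsilon}\qquad\text{whenever }m\le n^A .$$

*Sketch of proof.* Near the orbit, $a$ quantities are conserved to every finite order. Polynomially many differential observations cannot distinguish them from true conserved quantities. See Appendix A.4. ∎

### 3.5 Learning rates for hypoelliptic operators

Under Assumption 4, let $X_I$ be the iterated commutator indexed by a word $I$, and $w(I)$ its total weight. Fix $W\ge\max_iw_i$ such that the $X_I$ with $w(I)\le W$ span everywhere. For $(x,\xi)\in T^*M$, put
$$\Lambda(x,\xi)=\max\Big\{1,\ \max_{w(I)\le W}|\xi(X_I(x))|^{1/w(I)}\Big\}.$$

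**Theorem 3.4 (Phase-space formula).** Under Assumption 4, for all $n,m\ge1$,
$$\mathcal R(n,m)\ \asymp\ \frac1n+\inf_{R\ge1}\left\{R^{-2s}+\int_{|\xi|\le R}\frac{dx\,d\xi}{n+m\,\Lambda(x,\xi)^{2p}}\right\}.$$

The ranks of the fields and of their commutators may vary from point to point. The proof is in Appendix A.5.

## 4 Examples

The proofs for this section are in Appendix B.

### 4.1 Example 1: Chaotic flows and linear flows

**Proposition 4.1.** Let Assumption 1 hold with $b=0$. Then Assumption 2 holds in each of the following cases.

1. The flow is Anosov.
2. For every $k$, all mean-zero $u\in C^1$ and $T>0$, one has $|\langle u,u\circ\varphi_T\rangle|\le C_kT^{-k}\|\nabla u\|_\infty^2$.

Case 1 includes geodesic flows in negative curvature, and needs no mixing hypothesis. Case 2 includes all exponentially mixing flows. To get $b>0$, let the speed of such a flow depend on a conserved parameter, and integrate the inequality over that parameter.

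**Proposition 4.2.** For every constant field on $\mathbb T^d$ and all $m\ge n$, one has $\mathcal R(n,m)\gtrsim(nm)^{-s/(2s+d-1)}$.

So a constant field needs $m/n\gtrsim n^{(d-1)/s}$ to reach the parametric rate. A chaotic field needs only the square root of this ratio.

### 4.2 Example 2: Generic conservative systems

Reeb flows on three-manifolds preserve a smooth volume. Up to a change of speed, they include Hamiltonian flows on star-shaped energy levels in $\mathbb R^4$. A periodic orbit is *elliptic* if its multipliers are nonreal and of modulus one.

**Corollary 4.3 (Gap to the oracle).** For the Reeb field of a $C^\infty$-generic contact form on a closed connected three-manifold, $\mathcal R(n,\infty)\asymp1/n$. If this field has an elliptic orbit, then for all $A,\epsilon>0$,
$$\mathcal R(n,m)\gtrsim n^{-\frac{2s}{2s+1}-\epsilon}\qquad(m\le n^A).$$

Having an elliptic orbit is an open condition. It holds near the energy level of two harmonic oscillators with incommensurable frequencies. This does not contradict [1], which compares two upper bounds. It shows that the corresponding minimax risks can stay polynomially apart for every polynomial $m$.

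A metric is *bumpy* if all its closed geodesics, including iterates, are nondegenerate. Bumpy metrics are $C^\infty$-generic [18].

**Corollary 4.4 (Dichotomy).** On every closed connected surface there is a $C^2$-open and dense set of smooth metrics with the following property. If a metric in this set is bumpy, and $D$ is its geodesic field on the unit tangent bundle, then the following are equivalent.

1. The geodesic flow is Anosov.
2. $\mathcal R(n,m)\asymp n^{-1}+m^{-s/(s+1)}$ for $m\ge n$.
3. $\mathcal R(n,n^A)\lesssim 1/n$ for some integer $A$.

### 4.3 Example 3: Several operators on one space

Let $M$ be the unit tangent bundle of a closed surface, $X$ the geodesic field, and $\Omega$ the generator of rotations of the velocity. For $m\ge n\ge2$:

| $D$ | $\mathcal R(n,m)$ | Order of $m$ needed for risk $1/n$ |
|---|---|---|
| $X+\Omega^2$ | $n^{-1}+m^{-3s/(3s+1)}$ | $n^{1+1/(3s)}$ |
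| $\nabla$ | $n^{-1}+m^{-2s/(2s+1)}$ | $n^{1+1/(2s)}$ |
| $(X,\Omega)$ | $n^{-1}+(m/\log m)^{-2s/(2s+1)}$ | $n^{1+1/(2s)}\log n$ |
| $X$, Anosov | $n^{-1}+m^{-s/(s+1)}$ | $n^{1+1/s}$ |
| $X$, under Assumption 3 | see Theorem 3.3 | more than any power of $n$ |

The four polynomial thresholds all lie below $n^2$. A second direction, or diffusion in the velocity, removes the obstruction created by stable orbits.

## 5 Conclusion and research directions

Locally identical operators can have an optimal saturation threshold or no polynomial threshold at all. For transport, the long-time behavior of the flow decides between these outcomes. For hypoelliptic operators, finitely many commutators determine the rate.

Our results assume a closed manifold, a known design and a fixed noise level. Theorem 3.3 is only a lower bound, and the exact rate for systems with both stable and chaotic regions remains open. We have not treated dissipative flows, nor shown that PIKS matches the estimator (2).

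## Appendix A. Proofs

We use two elementary facts throughout.

**(F1)** On a subspace counted by $\mathcal N(\mu,R)$, interpolation and Sobolev embedding give
$$\|Du\|\le\mu\|u\|,\qquad\|\nabla u\|\le R\|u\|,\qquad\|\nabla u\|_\infty\lesssim R^s\|u\|.$$

**(F2)** Let $R\ge1$, and let $u_1,\dots,u_N$ be nonzero smooth functions with disjoint supports. Suppose $\|u_\nu\|^2\gtrsim\rho(\operatorname{supp}u_\nu)$, $|Du_\nu|\lesssim\mu$, and all derivatives of order $\ell\le\lceil s\rceil$ are $O(R^\ell)$. Then $\mathcal N(C\mu,CR)\ge N$. Indeed, the bounds on $\|Du\|$ and on the $H^{\lceil s\rceil}$ norm pass to the span, and one interpolates.

### A.1 Finite-sample bounds

*Proof of Proposition 3.1.* By (1), $\#\{j:\kappa_j>\kappa\}$ is the largest dimension of a subspace on which the form
$$(1-\kappa n)\|u\|^2-\kappa m\|Du\|^2-\lambda\|u\|_{\mathcal H}^2$$
is positive definite. Its integral over $\kappa>0$ is $\sum_{\kappa_j>0}\kappa_j$.

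*Upper bound.* Take $\lambda=R^{-2s}$. The count vanishes for $\kappa\ge1/n$ and is otherwise at most $\mathcal N((\kappa m)^{-1/2},R)$. Hence $\sum_{\kappa_j>0}\kappa_j\le\mathcal V(R)$.

Let $\mathcal L\ge0$ be the objective in (2). By (1), its quadratic part dominates $\|\cdot\|^2$. Since $\hat u$ minimizes $\mathcal L$,
$$\|\hat u-u^*\|^2\le\mathcal L(u^*)-\mathcal L(\hat u)\le\mathcal L(u^*).$$
Each $\hat Q_j$ is unbiased. Since $u^*$ and $Du^*$ are uniformly bounded, $\operatorname{Var}\hat Q_j\lesssim Q(e_j,e_j)=1$. Thus $\mathbb E\mathcal L(u^*)\lesssim\lambda+\mathcal V(R)$.

*Lower bound.* Take $\lambda=R^{-2s}/2$, and assume $\mathcal V(R)>0$. For $\kappa\le1/(2n)$, the count is at least $\mathcal N((2\kappa m)^{-1/2},R)$. Hence $\sum_{\kappa_j>0}\kappa_j\ge\mathcal V(R)/2$.

On $F=\operatorname{span}\{e_j:\kappa_j>0\}$ we have $\lambda\|u\|_{\mathcal H}^2\le\|u\|^2$. Choose a basis $f_j$ of $F$ that is $Q$-orthonormal and $L^2$-orthogonal. By invariance of the trace,
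$$S:=\sum_j\|f_j\|^2=\sum_{\kappa_j>0}\|e_j\|^2\ge\mathcal V(R)/2 .$$
With $\theta^2=\min\{1/4,\lambda/S\}$, all the functions $\theta\sum_j\pm f_j$ lie in the unit ball of $\mathcal H$. Changing one sign gives Kullback–Leibler divergence $2\theta^2\le1/2$. Assouad's lemma yields $\mathcal R(n,m)\gtrsim\theta^2S=\min\{S/4,\lambda\}$. ∎

The constant function gives $\mathcal V(2)\ge1/n$, so $\mathcal R(n,m)\gtrsim1/n$ always.

### A.2 Every orbit stretches

In A.2 and A.3, Assumptions 1 and 2 hold. Write $\varphi_t'$ for the differential of the flow. It preserves volume, so $\|(\varphi_t')^{-1}\|\le\|\varphi_t'\|^{d-1}$.

Let $\Theta_t(x)$ be the norm of $\varphi_t'(x)$ followed by orthogonal projection onto $X^\perp$. Since $\varphi_t'X=X$, we have $\Theta_{t+\tau}\asymp\Theta_t$ for $|\tau|\le1$. Also
$$\|\varphi_t'(x)\|\lesssim(1+t)\max_{0\le\tau\le t}\Theta_\tau(x). \tag{3}$$
To see this, let $\alpha$ be the one-form with kernel $X^\perp$ and $\alpha(X)=1$. Its Lie derivative along $X$ vanishes on $X$. Hence $|\frac{d}{dt}\alpha(\varphi_t'v)|\lesssim\Theta_t|v|$, and (3) follows by integration.

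**Lemma A.1 (Linearization).** There is $c_0>0$ with the following property. Let $T$ be an integer with $1\le T\le L$, and suppose $\|\varphi_j'(x)\|\le L$ for $j=0,\dots,T$. Put $F_j=\exp_{\varphi_jx}^{-1}\circ\,\varphi_j\circ\exp_x$. Then, for $j\le T$ and $|v|,|v'|\le r:=c_0L^{-d-3}$,
$$|F_j(v)-F_j(v')-\varphi_j'(x)(v-v')|\le|v-v'|.$$

*Proof.* In these charts, step $i$ of $\varphi_1$ is its linear part plus a remainder $g_i$. The Lipschitz constant of $g_i$ on a small ball of radius $t$ is at most $Ct$. Therefore
$$F_j(v)=\varphi_j'(x)v+\sum_{i<j}\varphi_j'(x)\varphi_{i+1}'(x)^{-1}g_i(F_i(v)).$$
By induction, each $F_i$ with $i<j$ is $2L$-Lipschitz and fixes $0$. So the sum has Lipschitz constant at most $T\cdot L^d\cdot2CLr\cdot2L\le4Cc_0$. Take $c_0$ small. ∎

**Lemma A.2 (Stretching).** For every $A>0$ there is $T_A$ such that, for all integers $T\ge T_A$ and all $x\in M$,
$$\max_{0\le t\le T}\Theta_t(x)>T^A .$$

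*Proof.* Suppose this fails for some $x$ and a large $T$. By (3), Lemma A.1 applies with $L=CT^{A+1}$. Take a smooth $g\ge0$ supported in $B(x,r)$, equal to $1$ on $B(x,r/2)$, with $|\nabla g|\lesssim1/r$. Set
$$g_1=\int_0^1g\circ\varphi_{-t}\,dt,\qquad v=\int_0^Tg_1\circ\varphi_{-t}\,dt .$$

We have $Xv=g_1-g_1\circ\varphi_{-T}$. Also $v\ge\sum_{j=1}^{T-1}g_1\circ\varphi_{-j}$, a sum of nonnegative terms, so $\|v\|^2\ge(T-1)\|g_1\|^2$. Hence
$$\|Xv\|\le3T^{-1/2}\|v\|.$$

Lemma A.1 gives $\|(\varphi_t')^{-1}\|\lesssim L^{d-1}$ on $B(x,r)$ for $0\le t\le T+1$. So $\|\nabla v\|_\infty\lesssim TL^{d-1}/r$, while $\|v\|\ge\int v\,d\rho\gtrsim r^d$. Hence $\|\nabla v\|_\infty\lesssim T^{A'}\|v\|$, where $A'$ depends only on $A$ and $d$.

The support of $v$ is covered by $O(T/r)$ images of $B(x,Cr)$ under the flow. The conditional measures on the fibers of $\pi$ are smooth and invariant. So each gives this support mass at most $CTr^{d-b-1}\le CTr\le1/4$. Cauchy–Schwarz on the fibers yields $\|Pv\|\le\|v\|/2$.

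Assumption 2 now gives $1\lesssim T^{-(1-\delta)/2+A'\delta}$. This is false for small $\delta$ and large $T$. ∎

### A.3 Counting almost invariant functions

**Proposition A.3.** For $R\ge1$,
$$\mathcal N(\mu,R)\lesssim\begin{cases}\mu R^{d-1},&\mu\ge1,\\ R^b+\mu^4R^{d-1},&0<\mu\le1.\end{cases}$$

*Proof.* Let $F$ be a subspace counted by $\mathcal N(\mu,R)$. Suppose $K$ is a Markov operator with a bounded kernel such that $\|u-Ku\|\le\|u\|/2$ on $F$. Summing $\|Ku\|^2\ge1/4$ over an orthonormal basis of $F$ gives
$$\dim F\le4\|K\|_{\rm HS}^2\le4\sup_{x,y}K(x,y). \tag{4}$$

We build $K$ from three Markov operators:

- $S_h$ averages over balls of radius $h$. It satisfies $\|S_h\|\lesssim1$ and $\|u-S_hu\|\lesssim h\|\nabla u\|$.
- $U_tu=u\circ\varphi_t$ is unitary, and $\|u-U_tu\|\le|t|\,\|Xu\|$.
- $G_\tau=\tau^{-1}\int_0^\tau U_t\,dt$.

Fix $\tau_0\in(0,1]$ such that $\operatorname{dist}(\varphi_tx,x)\gtrsim|t|$ for $|t|\le\tau_0$. An orbit segment of duration $\tau_0$ then spends time $O(h)$ in any ball of radius $h$. Below, $c$ is a sufficiently small constant.

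*Step 1: $\mu\ge1$.* Take $K=G_\tau S_h$ with $\tau=c/\mu$ and $h=c/R$. By (F1), $\|u-Ku\|\le\|u\|/2$ on $F$. The kernel is $O(h^{-d}\cdot h/\tau)$, so (4) gives $\dim F\lesssim\mu R^{d-1}$.

For the remaining steps, put $A=d+6$ and $\beta=1/((A+1)(d+3))$.

*Step 2: $\mu\le R^{-\beta}$.* Choose $\delta$ with $s\delta<\beta(1-\delta)$. By (F1) and Assumption 2, on $F$,
$$\|u-Pu\|\lesssim R^{s\delta-\beta(1-\delta)}\|u\|.$$
For large $R$ this gives $\|Pu\|\ge\|u\|/2$. In local trivializations of $\pi$, the operator $P$ integrates against a smooth density, so it is bounded on $H^1$. Thus $P$ maps $F$ injectively to a space of functions $g$ on the base with $\|\nabla g\|\lesssim R\|g\|$. Weyl's law gives $\dim F\lesssim R^b$. For bounded $R$, use Step 1 and monotonicity.

*Step 3: $R^{-\beta}\le\mu\le1$, construction of $K$.* Put
$$T=\lfloor(c/\mu)^{2/3}\rfloor,\qquad h=\frac{c}{R\sqrt T}.$$
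If $T<T_A$, then $\mu\gtrsim1$, and Step 1 suffices by monotonicity. Otherwise, let $j(x)$ be the first integer $j$ with $\max_{t\le j}\Theta_t(x)>T^A$. Lemma A.2 gives $1\le j(x)\le T$. By minimality and (3),
$$\Theta_{j(x)}(x)\gtrsim T^A,\qquad\|\varphi_t'(x)\|\le L:=CT^{A+1}\quad(0\le t\le j(x)).$$
Since $T\le R^\beta$, we have $L^{d+3}\lesssim R$. So $h\le c_0L^{-d-3}$, and Lemma A.1 applies on $B(x,h)$ up to time $j(x)$.

Define $K_j=S_hU_jG_{\tau_0}S_h$ and $Ku(x)=K_{j(x)}u(x)$. By telescoping, $\|u-K_ju\|\lesssim(T\mu+hR)\|u\|$ on $F$ for $j\le T$. Summing the squares over $j$ gives
$$\|u-Ku\|\le C\sqrt T\,(T\mu+hR)\|u\|\le\|u\|/2 .$$

*Step 4: the kernel of $K$.* Fix $x,y$ and write $j=j(x)$. Then $K(x,y)$ is at most $Ch^{-2d}$ times the measure of
$$\mathcal S=\{(v,t):\ |v|\le h,\ 0\le t\le\tau_0,\ \varphi_{j+t}(\exp_xv)\in B(y,h)\}.$$
For each $v$, the admissible times have measure $O(h)$. We show that the admissible $v$ lie in a thin slab.

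Take $(v,t),(v',t')\in\mathcal S$, and put $z=\varphi_j(\exp_xv)$ and $z'=\varphi_j(\exp_xv')$. Then $\operatorname{dist}(\varphi_{t-t'}z,z')\lesssim h$. Both $z$ and $z'$ lie within $2Lh$ of $\varphi_jx$, so $|t-t'|\lesssim Lh$. In the chart at $\varphi_jx$, this gives
$$F_j(v')-F_j(v)=(t-t')X(\varphi_jx)+O(h+L^2h^2).$$
The error is $O(h)$ because $L^2h\le1$. By Lemma A.1, the component of $\varphi_j'(x)(v'-v)$ orthogonal to $X$ is therefore $O(h)$.

Since $\Theta_j(x)\gtrsim T^A$, there is a unit vector $e$, depending only on $x$, with $|\langle e,v'-v\rangle|\lesssim hT^{-A}$. So the admissible $v$ have measure $O(h^dT^{-A})$. By (4),
$$\dim F\lesssim h^{1-d}T^{-A}\lesssim R^{d-1}T^{-6}\lesssim\mu^4R^{d-1}.\qquad∎$$

*Proof of Theorem 3.2.* Split the integral defining $\mathcal V$ at $\kappa=1/m$. Proposition A.3 gives
$$\mathcal V(R)\lesssim\frac{R^b}n+R^{d-1}\left(\int_0^{1/m}\frac{d\kappa}{(\kappa m)^{1/2}}+\int_{1/m}^\infty\frac{d\kappa}{(\kappa m)^2}\right)\lesssim\frac{R^b}n+\frac{R^{d-1}}m .$$

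For the converse, apply (F2) twice.

- Bumps of width $c/R$ on the base, composed with $\pi$, give $\mathcal N(\mu,CR)\gtrsim R^b$ for every $\mu>0$.
- In a chart where $X=\partial_1$, bumps of fixed length along $X$ and width $c/R$ across it give $\mathcal N(C,CR)\gtrsim R^{d-1}$.

Since $m\ge n$, it follows that $\mathcal V(CR)\gtrsim R^b/n+R^{d-1}/m$. This part does not use Assumption 2.

Take $R=\min\{n^{1/(2s+b)},m^{1/(2s+d-1)}\}$, and apply Proposition 3.1 at $R$ and at $CR$. ∎

### A.4 Failure of saturation

*Proof of Theorem 3.3.* Let $\Psi$ be the first return map to a small section through the orbit, and $\tau(z)$ the return time. The Birkhoff normal form [19] states the following. For every integer $k$, there are smooth coordinates $z\in\mathbb C^a$ on the section, centered at the orbit, in which $I(z)=(|z_1|^2,\dots,|z_a|^2)$ satisfies
$$I(\Psi z)=I(z)+O(|z|^k).$$

Fix $\eta\in(0,1/2)$ and $k>1/\eta$. Let $w$ be small and put $r=w^\eta$. Take a nonzero smooth $\psi$ supported in $[0,1]^a$. For $\nu\in3w\mathbb Z^a\cap[0,r^2]^a$, let $g_\nu(z)=\psi((I(z)-\nu)/w)$.

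Choose a smooth $\chi$ equal to $0$ for $t\le\tau(0)/3$ and to $1$ for $t\ge2\tau(0)/3$. Define
$$u_\nu(\varphi_tz)=(1-\chi(t))\,g_\nu(z)+\chi(t)\,g_\nu(\Psi z),\qquad0\le t<\tau(z),$$
and extend by zero. On both sides of the section, $u_\nu$ is $g_\nu$ extended constantly along orbits. So $u_\nu$ is smooth.

On its support, $|z|\lesssim r$, and $I(z)$ lies within $O(r^k)=o(w)$ of $\nu+[0,w]^a$. The supports are therefore disjoint.

The map $I$ sends Lebesgue measure to a multiple of Lebesgue measure on $\mathbb R_+^a$. Hence $\|u_\nu\|^2\asymp\rho(\operatorname{supp}u_\nu)\asymp w^a$. Derivatives of order $\ell$ are $O(w^{-\ell})$, and
$$|Xu_\nu|=|\chi'(t)|\,|g_\nu(\Psi z)-g_\nu(z)|\lesssim w^{\eta k-1}.$$
With $a'=a(1-2\eta)$, (F2) gives $\mathcal N(Cw^{\eta k-1},C/w)\gtrsim w^{-a'}$.

Take $w=n^{-1/(2s+a')}$. Choose $k$ so large that $Cw^{\eta k-1}\le\sqrt{n/m}$ for all large $n$ and all $m\le n^A$. Then $\mathcal V(C/w)\gtrsim w^{-a'}/n=w^{2s}$. Proposition 3.1 gives $\mathcal R(n,m)\gtrsim n^{-2s/(2s+a')}$, which proves the claim for small $\eta$. Bounded $n$ is covered by $\mathcal R\gtrsim1/n$. ∎

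### A.5 Hypoelliptic operators

We use two published results.

**Scaling charts [15, 16].** Let finitely many vector fields $Z_i$ span $TM$ and satisfy $[Z_i,Z_j]=\sum_lc_{ij}^lZ_l$, with $Z_i$ and $c_{ij}^l$ bounded in $C^\infty$. Put $v(x)=\max|\det(Z_{i_1},\dots,Z_{i_d})(x)|$. Then each $x$ has a chart $\Phi_x$, defined on the unit ball $\mathbb B\subset\mathbb R^d$, with $\Phi_x(0)=x$ and Jacobian comparable to $v(x)$. The fields $\Phi_x^*Z_i$ are bounded in $C^\infty(\mathbb B)$ and span uniformly. The constants depend only on $M$, the number of fields and the given bounds.

**Subelliptic estimate [20].** Let fields $Y_i$ be bounded in $C^\infty(\mathbb B)$, with commutators up to a fixed length spanning uniformly. For fixed $r<1/2$, there are uniform $\epsilon,C>0$ with
$$\|f\|_{H^\epsilon(r\mathbb B)}\le C\Big(\|f\|_{L^2(2r\mathbb B)}+\sum_i\|Y_if\|_{L^2(2r\mathbb B)}\Big).$$

*Proof of Theorem 3.4.* Let $E(\mu,R)$ be the volume of $\{\Lambda\le\mu,\ |\xi|\le R\}\subset T^*M$. We first show that
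$$\mathcal N(\mu^p,R)\lesssim E(\mu,R)\lesssim\mathcal N(C\mu^p,CR)\qquad(\mu,R\ge1). \tag{5}$$

*Step 1: a covering.* Fix smooth fields $Y_l$ spanning $TM$. Let the family $Z$ consist of the fields $R^{-1}Y_l$ and the fields $\mu^{-w(I)}X_I$ with $w(I)\le W$. It satisfies the hypothesis for scaling charts uniformly in $\mu$ and $R$:

- Brackets of total weight at most $W$ are handled by the Jacobi identity.
- Brackets of higher weight are expanded in the spanning fields $X_I$, which leaves negative powers of $\mu$.
- Brackets involving $R^{-1}Y_l$ are expanded in the fields $R^{-1}Y_{l'}$.

Give $M$ the metric whose dual quadratic form is $\sum_i\xi(Z_i)^2$. In each chart it is uniformly equivalent to the Euclidean metric. Choose a maximal separated set $x_1,\dots,x_N$ at a small fixed scale. Then, for fixed small $r'<r$, the sets $\Phi_{x_\nu}(r\mathbb B)$ cover $M$, the sets $\Phi_{x_\nu}(2r\mathbb B)$ have bounded overlap, and the sets $\Phi_{x_\nu}(r'\mathbb B)$ are disjoint.

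We have $v\asymp v(x_\nu)$ in chart $\nu$, so $N\asymp\int v^{-1}d\rho$. By Cramer's rule, $\{\xi:\max_i|\xi(Z_i(x))|\le1\}$ has volume comparable to $1/v(x)$. Hence $N\asymp E(\mu,R)$.

*Step 2: lower count.* Transport a fixed bump supported in $r'\mathbb B$ by each chart. Any fixed product of the $Z_i$ sends these functions to uniformly bounded functions. So (F2) applies with $\mu^p$ and $R$, and gives the right side of (5).

*Step 3: upper count.* Let $F$ be counted by $\mathcal N(\mu^p,R)$. Taylor's formula along the flow of $X_i$ gives $t\|X_iu\|\lesssim\|u\|+t^\ell\|X_i^\ell u\|$ for $0<t\le1$. Take $t=\mu^{-w_i}$ and $\ell=p/w_i$. Assumption 4 and density of smooth functions give
$$\mu^{-w_i}\|X_iu\|\lesssim\|u\|+\mu^{-p}\|Du\|\lesssim\|u\|\qquad(u\in F).$$

In each chart, the fields $\mu^{-w_i}X_i$ and $R^{-1}Y_l$ satisfy the hypothesis of the subelliptic estimate. By compact embedding, for each $\eta>0$, some $O_\eta(1)$ linear conditions on $f$ ensure $\|f\|_{L^2(r\mathbb B)}\le\eta\|f\|_{H^\epsilon(r\mathbb B)}$. Impose these conditions on $u\in F$ in every chart. Multiply the squared estimates by $v(x_\nu)$ and sum. This gives
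$$\|u\|\lesssim\eta\Big(\|u\|+\sum_i\mu^{-w_i}\|X_iu\|+R^{-1}\|\nabla u\|\Big)\lesssim\eta\|u\|.$$
For small $\eta$, this forces $u=0$. So $\dim F\lesssim N$, which proves (5).

*Step 4: integration.* Let $J(R)$ be the integral in the theorem. By Fubini's theorem,
$$J(R)\asymp\int_0^{1/n}E\big((\kappa m)^{-1/(2p)},R\big)\,d\kappa ,$$
where $E(\mu,R)=0$ for $\mu<1$. For $\mu\le1$, we have $\mathcal N(\mu,R)\lesssim E(1,R)\lesssim1$. So (5) gives
$$\mathcal V(R)\lesssim1/n+J(R),\qquad\mathcal V(CR)\gtrsim J(R).$$
The upper bound follows from Proposition 3.1.

If $J(1)\le1$, choose $R\ge1$ with $J(R)=R^{-2s}$. Proposition 3.1 at $CR$, together with $\mathcal R\gtrsim1/n$, gives the lower bound. If $J(1)>1$, then $n$ is bounded and both sides have order one. ∎

## Appendix B. Examples

**Proof of Proposition 4.1.** Case 1 is a quantitative form of Hopf's argument. We use local product structure and absolute continuity of the invariant foliations [21]. They state that every point has an open neighborhood $O$ with continuous product coordinates $[a,a']$ such that:

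- $\rho|_O$ is bounded above and below by multiples of a product measure;
- if $x,y\in O$ share their first coordinate, then $\operatorname{dist}(\varphi_Tx,\varphi_{T+\tau}y)\le Ce^{-cT}$ for some $|\tau|\le C$ and all $T\ge0$;
- if they share their second coordinate, the same holds in backward time.

For $T\ge1$, put $g=\int_{-T-C}^{T+C}|Xu|\circ\varphi_t\,dt$, so that $\|g\|\lesssim T\|Xu\|$. Two points that share a coordinate satisfy
$$|u(x)-u(y)|\le g(x)+g(y)+Ce^{-cT}\|\nabla u\|_\infty .$$
Join $[a_1,a_1']$ to $[a_2,a_2']$ through $[a_1,a_2']$. Square, and integrate over the four coordinates. It follows that $u$ is within $C(T\|Xu\|+e^{-cT}\|\nabla u\|_\infty)$ of a constant in $L^2(O)$.

Finitely many such open sets cover the connected manifold $M$. Comparing the constants on overlaps gives
$$\|u-Pu\|\lesssim T\|Xu\|+e^{-cT}\|\nabla u\|_\infty .$$
Take $T=1+c^{-1}\log_+(\|\nabla u\|_\infty/\|Xu\|)$, or let $T\to\infty$ if $Xu=0$. Since $\|Xu\|\lesssim\|\nabla u\|_\infty$, Assumption 2 follows.

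In case 2, a mean-zero $u$ satisfies
$$\|u\|^2=\langle u,u-u\circ\varphi_T\rangle+\langle u,u\circ\varphi_T\rangle\le T\|u\|\,\|Xu\|+C_kT^{-k}\|\nabla u\|_\infty^2 .$$
So $\|u\|\lesssim T\|Xu\|+T^{-k/2}\|\nabla u\|_\infty$. Optimizing over $T$ gives Assumption 2 with $\delta=2/(k+2)$, and hence with every larger $\delta$. ∎

**Proof of Proposition 4.2.** Write $X=\omega\cdot\nabla$, and let $\mu\le1\le R$. The numbers $\omega\cdot k$, for $k\in\mathbb Z^d\cap[0,R]^d$, lie in an interval of length $O(R)$. So some interval of length $\mu$ contains $\omega\cdot k$ for at least $c\mu R^{d-1}$ of these $k$.

Their differences are frequencies with $|k|_\infty\le R$ and $|\omega\cdot k|\le\mu$. Hence $\mathcal N(C\mu,CR)\gtrsim\mu R^{d-1}$. Taking $C\mu=\sqrt{n/m}$ gives $\mathcal V(CR)\gtrsim R^{d-1}/\sqrt{nm}$. Apply Proposition 3.1 at $CR$, with $R^{2s+d-1}=\sqrt{nm}$. ∎

**Proof of Corollary 4.3.** For a $C^\infty$-generic contact form, the periodic Reeb orbits are dense [22]. Generically they are also all nondegenerate, including iterates [23].

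Let $u\in\mathcal H\subset C^1$ satisfy $Xu=0$. At a periodic point, the differential of $u$ annihilates $X$ and is fixed by the linearized return map. By nondegeneracy it vanishes there. By density, $u$ is constant.

So $Xu^*$ determines $u^*$ up to a constant, and the oracle problem is that of estimating a Gaussian mean. Its risk has order $1/n$.

Return maps of Reeb flows are symplectic. An elliptic orbit with nondegenerate iterates has irrational $\theta_1$. Theorem 3.3 applies with $a=1$. ∎

**Proof of Corollary 4.4.** By [24], there is a $C^2$-open and dense set of smooth metrics that have either an Anosov geodesic flow or an elliptic closed geodesic. Proposition 4.1 and Theorem 3.2 give 1 ⇒ 2. Taking $A=2$ gives 2 ⇒ 3. If 1 fails, there is an elliptic closed geodesic. Bumpiness makes its $\theta_1$ irrational, so Theorem 3.3 contradicts 3. ∎

**The table in Section 4.3.** The fields $\Omega$, $X$ and $[\Omega,X]$ form a frame. Their weights $(\omega_1,\omega_2,\omega_3)$ are $(1,2,3)$, $(1,1,1)$ and $(1,1,2)$ in the first three rows, with $p=2,1,1$ respectively. For $m\ge n$,
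$$J(R)\asymp\frac1m\sum_{\mu=1,2,4,\dots}\mu^{-2p}\prod_{i=1}^3\min\{\mu^{\omega_i},R\}.$$
The three sums have orders $R^{2/3}$, $R$ and $R\log(2R)$. Theorem 3.4 then gives the first three rows. The last two follow from Theorems 3.2 and 3.3. ∎
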